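# General linear hypothesis testing of high-dimensional mean vectors against one-signed alternatives: the limit of random integration and the exact minimax power

Claude

*Autonomous unpublished manuscript*

**Abstract** Random integration tests for high-dimensional mean vectors use a weight that rewards coordinates moving in the same direction. We ask how much power this sign information can guarantee. For proportional covariance matrices with nonnegative correlations, no weight function improves the worst-case power. The information is nevertheless valuable. For unequal spherical covariance matrices and an unknown direction of the effect, we find the exact asymptotic minimax power at every level and signal strength. It is attained by a test that needs only four moments and no relation between dimension and sample size. As the level tends to zero, a normally calibrated random integration test needs at least $1.757\sqrt q$ times as many observations, where $q$ is the number of contrasts. Under any nonnegative AR(1) correlation, the factor is still at least $1.48\sqrt q$.

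## 1 Introduction

In many high-dimensional studies, the variables that respond to a treatment are expected to respond in the same direction. A set of genes regulated together is a typical example. One usually does not know which variables respond, how strongly, or in which direction. Let $Y_{k1},\dots,Y_{kn_k}$, $k=1,\dots,K$, be independent $p$-dimensional samples with means $\mu_k$ and unknown, possibly unequal, covariance matrices $\Sigma_k$. Put $n=\sum_kn_k$ and $M=(\mu_1,\dots,\mu_K)^T$. The general linear hypothesis testing (GLHT) problem is
$$H_0:\widetilde GM=0\quad\text{vs.}\quad H_1:\widetilde GM\ne0,\tag{1.1}$$
where $\widetilde G$ is a known $q\times K$ matrix of rank $q$. It includes the two-sample problem and one-way MANOVA.

Sum-of-squares tests were developed by Bai and Saranadasa (1996) and Chen and Qin (2010), and extended to (1.1) by Zhou et al. (2017). Jiang et al. (2024) introduced random integration, which averages the squared projection of the mean difference on a random vector $\delta$. This gives a quadratic form with weight $W=E\delta\delta^T$. Li et al. (2024) applied it to one contrast. Cao, Qiu and Park (2024) applied it to (1.1), with $W$ equal to a diagonal matrix plus $aa^T$ for a positive vector $a$. They observed large gains in power and left other weight functions for future work. Wang (2026) studies fitted directions and finite-sample benchmarks for two samples.

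All the alternatives simulated by Cao, Qiu and Park have the form
$$\widetilde GM=vs^T,\qquad v\in\mathbb R^q,\quad s\in[0,\infty)^p.\tag{1.2}$$
We call them *one-signed*: every contrast under test is a vector whose coordinates share a sign. What power can be guaranteed against this class, and does some weight function deliver it?

The closest earlier results concern Gaussian white noise with a *known* sign. Wei et al. (2019) showed that the squared separation distance for the orthant has order $\sqrt p$, and Han et al. (2022) analysed the power of the likelihood ratio test. Abdalla et al. (2026) treat more general sets up to constants. Minimax detection of positive signals was studied by Ingster and Suslina (2003a, 2003b). Their theory reduces the problem to minimizing a Hilbert norm over a convex set, and its limits are normal. The exponential kernel and two-point priors used below come from that theory, and we claim no novelty for the constant $\kappa$ in (2.3), which they yield when the sign is known. In (1.2), however, $v$ is unknown. The problem is then not convex, and the limiting log-likelihood ratio is not normal.

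In this article, we first characterize the covariance matrices for which some weight improves the worst-case signal-to-noise ratio. We then solve the nonconvex minimax problem exactly and attain its value with unknown variances and non-normal data. The new test keeps its level under weak dependence and non-proportional covariance matrices.

Section 2 gives the test and the main results. Section 3 compares efficiencies, and Section 4 concludes. The proofs are in the Appendix.

## 2 Test procedure and main results

### 2.1 Test procedure

Let $G$ be any $q\times K$ matrix with the same row space as $\widetilde G$, and write $G^TG=(d_{kk'})$. The random integration statistic and its null variance are
$$T_n=\sum_{k,k'}d_{kk'}\bar Y_k^TW\bar Y_{k'}-\sum_k\frac{d_{kk}}{n_k}\operatorname{tr}(W\widehat\Sigma_k),\qquad \sigma_W^2=2\sum_{k,k'}\lambda_{kk'}\operatorname{tr}(W\Sigma_kW\Sigma_{k'}).\tag{2.1}$$
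Here $\lambda_{kk'}=d_{kk'}^2/(n_kn_{k'})$ for $k\neq k'$, and $\lambda_{kk}=d_{kk}^2/\{n_k(n_k-1)\}$. We allow every deterministic positive definite $W$, which covers every positive weight function with finite second moments.

To measure the signal, set
$$\Omega=\widetilde G\operatorname{diag}\Big(\frac{\operatorname{tr}\Sigma_k}{pn_k}\Big)\widetilde G^T,\qquad G_0=\Omega^{-1/2}\widetilde G,\qquad \Theta=G_0M=(\theta_1,\dots,\theta_p).$$
The squared Frobenius norm $\|\Theta\|^2$ does not depend on how the hypothesis is parametrized, and it grows in proportion to the sample sizes. Let $\mathbb S$ be the unit sphere of $\mathbb R^q$, with uniform probability measure $dv$. For $\rho>0$, our alternative is
$$\mathcal A(\rho)=\{M:\ \Theta=v_0s^T,\ v_0\in\mathbb S,\ s\ge0,\ |s|^2\ge\rho\sqrt p\}.\tag{2.2}$$

Let $y_*=1.5936\ldots$ be the positive root of $y=2(1-e^{-y})$, and put
$$\kappa^2=\min_{y>0}\frac{e^y-1}{y^2}=\frac{e^{y_*}-1}{y_*^2}=1.5441\ldots\tag{2.3}$$
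The function $\sum_j(e^{w^T\theta_j}-1)$ vanishes under $H_0$. Under (2.2), it is at least $\kappa^2u^2|s|^2$ at $w=uv_0$, for any $u>0$. We build a test on this function in three steps.

*Step 1.* Estimate $\operatorname{tr}\Sigma_k$ by $|Y_{k1}-Y_{k2}|^2/2$, and substitute in $G_0$ to get $\widehat G$. If the estimate of $\Omega$ is singular, accept $H_0$.

*Step 2.* Take an even integer $m$ with $m\to\infty$ and $m/n\to0$. From the remaining observations of sample $k$, form $2m$ disjoint blocks of size $\ell_k=\lfloor(n_k-2)/(2m)\rfloor$. Let $\widehat M_1,\dots,\widehat M_{2m}$ be the $K\times p$ matrices of block means, and put
$$V_b=\frac{\widehat G(\widehat M_{2b-1}+\widehat M_{2b})}{2m},\qquad V_b'=\frac{\widehat G(\widehat M_{2b-1}-\widehat M_{2b})}{2m},$$
with columns $V_{bj}$ and $V'_{bj}$. Define
$$S(w)=\frac1{\sqrt p}\sum_{j=1}^p\Big\{\prod_{b=1}^m(1+w^TV_{bj})-1\Big\},\qquad S_u(v)=S(uv).\tag{2.4}$$
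For a continuous $f$ on $\mathbb S$, let
$$F_h(f)=h^{-1}\log\int e^{hf(v)}dv\quad(0<h<\infty),\qquad F_\infty(f)=\max f.$$
These functionals are convex, monotone and 1-Lipschitz in the supremum norm. The test statistic is $F_h(S_u)$.

*Step 3.* With independent standard normal multipliers $\varepsilon_b$, put
$$S^*(w)=\sum_{b=1}^m\varepsilon_b\Delta'_b(w),\qquad \Delta'_b(w)=\frac1{\sqrt p}\sum_jw^TV'_{bj}\prod_{c<b}(1+w^TV'_{cj}).$$
Let $\hat c$ be the upper $\alpha$ quantile of $F_h(S_u^*)$ given the data. The test $\phi_{u,h}$ rejects when $F_h(S_u)>\hat c$.

**Remark 2.1.** The product in (2.4) generates coordinatewise U-statistics of all orders; He et al. (2021) study those of fixed order. Its null mean is exactly one for every error distribution. This is why no relation between $n$ and $p$ is needed.

### 2.2 Main results

Throughout, $\widetilde G$, $\alpha\in(0,1)$ and $\rho$ are fixed, $n,p\to\infty$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We use the following assumptions.

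- **(A1)** $Y_{ki}=\mu_k+\Gamma_kZ_{ki}$, where the $Z_{ki}$ are identically distributed within each sample. All their components are independent, with mean 0, variance 1 and uniformly bounded fourth moments.
- **(A2)** $n_k/n\to\tau_k>0$ and $\operatorname{tr}\Sigma_k/p\to\sigma_k^2>0$.
- **(A3)** The absolute row and column sums of the $\Gamma_k$ are bounded.
- **(A4)** $\Sigma_k=\sigma_k^2\Sigma$, where $\Sigma$ is a correlation matrix with nonnegative entries, and $A_r=\lim p^{-1}\sum_{j,l}(\Sigma_{jl})^r$ exists for each $r\ge1$.

Assumption (A4) is used only for power comparisons. We call the model *spherical* if (A1)–(A4) hold with $\Sigma=I$.

A *regular random integration test* rejects when $T_n>z_\alpha\hat\sigma$, where $\hat\sigma$ is location invariant, $\hat\sigma/\sigma_W\to1$ in probability, and $T_n/\sigma_W\Rightarrow N(0,1)$ under $H_0$. These are the properties established by Cao, Qiu and Park under their conditions. Recall that a matrix is *completely positive* if it is a finite sum of matrices $ss^T$ with $s\ge0$.

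**Theorem 1.** *(a) Fix $n$, $p$, $G$ and positive definite $\Sigma_k$. The worst-case signal-to-noise ratio*
$$e(W)=\min_{s\ge0,\,|s|=1}s^TWs/\sigma_W$$
*is maximized by $W=I$ if and only if $\Xi=\sum_{k,k'}\lambda_{kk'}\Sigma_k\Sigma_{k'}$ is completely positive. In that case only multiples of $I$ maximize it.*

*(b) Under (A1)–(A4), every regular random integration test $\phi$ satisfies*
$$\limsup\inf_{M\in\mathcal A(\rho)}E_M\phi\le\Phi\big(\rho/\sqrt{2qA_2}-z_\alpha\big).\tag{2.5}$$

**Remark 2.2.** The right side of (2.5) is the usual power of the unweighted test with $G=G_0$, which ignores signs. Under (A4), $\Xi$ is a multiple of $\Sigma^2$ and is completely positive. This covers all four covariance designs of Cao, Qiu and Park. Their simulated gains do not contradict (2.5), because they concern particular dense signals.

To study the new test, put $R_{jl}=G_0\operatorname{diag}\{(\Sigma_k)_{jl}/n_k\}G_0^T$. Under (A1)–(A3), every subsequence has a further subsequence along which
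$$p^{-1}\sum_{j,l}\{\exp(w^TR_{jl}w')-1\}\to\mathcal K(w,w')\qquad(w,w'\in\mathbb R^q),\tag{2.6}$$
because these functions are locally bounded and equicontinuous. Under (A4), $\mathcal K(w,w')=\sum_{r\ge1}A_r(w^Tw')^r/r!$. Let $\xi_u$ be the centred Gaussian process on $\mathbb S$ with covariance $\mathcal K(uv,uv')$, and let $c_{u,h}$ be the upper $\alpha$ quantile of $F_h(\xi_u)$.

**Lemma 2.1.** *Assume (A1)–(A3) and (2.6). Under $H_0$, $S_u\Rightarrow\xi_u$ in $C(\mathbb S)$. For any means, $\hat c\to c_{u,h}$ in probability. For continuous $f$, the distribution function of $F_h(\xi_u+f)$ is strictly increasing and Lipschitz, with a constant not depending on $f$.*

Applying the lemma along subsequences gives the size of the test.

**Theorem 2.** *Under (A1)–(A3) and $H_0$, $E\phi_{u,h}\to\alpha$ for all $u>0$ and $0<h\le\infty$.*

Next we turn to power. Let $\mathcal F_u(\rho)$ consist of the finite sums
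$$f(v)=\sum_i\pi_i\big(e^{us_iv^Tv_0}-1\big),\qquad v_0\in\mathbb S,\quad\pi_i,s_i>0,\quad\sum_i\pi_is_i^2\ge\rho.$$

**Lemma 2.2.** *Under (A1)–(A3) and (2.6),*
$$\liminf\inf_{M\in\mathcal A(\rho)}E_M\phi_{u,h}\ge\begin{cases}\inf_{f\in\mathcal F_u(\rho)}P\{F_h(\xi_u+f)>c_{u,h}\},&h<\infty,\\ \inf_{v}P\{\xi_u(v)+\kappa^2u^2\rho>c_{u,\infty}\},&h=\infty.\end{cases}$$

In the spherical model, $\xi_u$ has covariance $e^{u^2v^Tv'}-1$. For this process define
$$\beta(u)=P\{F_h(\xi_u+f_u)>c_{u,h}\},\qquad h=\rho/u^2,\quad f_u(v)=h\big(e^{u^2v^Tv_0}-1\big).\tag{2.7}$$
This probability does not depend on $v_0$. The next lemma is the main step. It reduces the minimax problem to a minimization over one real number.

**Lemma 2.3.** *The function $\beta$ attains its minimum $\beta^*$ on $(0,\infty)$. If $u$ is a minimizer and $h=\rho/u^2$, then $P\{F_h(\xi_u+f)>c_{u,h}\}\ge\beta^*$ for all $f\in\mathcal F_u(\rho)$.*

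**Theorem 3.** *In the spherical model, $\beta^*$ is the exact asymptotic minimax power, in the following sense.*

*(a) With $u,h$ as in Lemma 2.3, $\liminf\inf_{M\in\mathcal A(\rho)}E_M\phi_{u,h}\ge\beta^*$.*

*(b) For normal data, every test $\phi$ of asymptotic level $\alpha$ has $\limsup\inf_{M\in\mathcal A(\rho)}E_M\phi\le\beta^*$, even if the $\sigma_k$ are known.*

*(c) For all $\alpha$, $\rho$ and $q$,*
$$\Phi(\rho/\sqrt{2q}-z_\alpha)<\beta^*\le\Phi(\kappa\rho-z_\alpha).$$

**Remark 2.3.** The least favourable signals have about $\rho\sqrt p/u^2$ nonzero coordinates, all of standardized size $u$. By (c) and (2.5), no regular random integration test is minimax, at any level or signal strength.

The optimal $u$ and $h$ depend only on $(\alpha,\rho,q)$. The following version needs no tuning and has a guarantee under correlation.

**Theorem 4.** *Assume (A1)–(A4) and $\alpha\le1/2$. Let $u^2=y_*$, $\omega^2=\sum_{r\ge1}A_ry_*^r/r!$ and $\kappa_\Sigma=\kappa^2y_*/\omega$, so that $\kappa_I=\kappa$. Then*
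$$\liminf\inf_{M\in\mathcal A(\rho)}E_M\phi_{u,\infty}\ge\Phi\big(\kappa_\Sigma\rho-z_\alpha-\sqrt{2q}\big).$$
*For $q=1$, the bound improves to $\Phi(\kappa_\Sigma\rho-z_{\alpha/2})$.*

For $q>1$, the class (2.2) restricts the rank as well as the signs. To separate the two effects, note that with $G=G_0$ the term $aa^T$ of the weight adds $\sum_{j,l}a_ja_l\theta_j^T\theta_l$ to $ET_n$. This suggests the larger class of *concordant* alternatives
$$\mathcal C(\rho)=\{M:\ \theta_j^T\theta_l\ge0\text{ for all }j,l,\ \|\Theta\|^2\ge\rho\sqrt p\}.$$
Write $S(w)=\sum_\nu S_{[\nu]}w^\nu$ in multi-index notation. Let $\phi^{(d)}$ reject when $\sum_{1\le|\nu|\le d}\nu!\,S_{[\nu]}^2$ exceeds the upper $\alpha$ quantile of $\chi^2_{N_d}$, where $N_d=\binom{q+d}d-1$. Put $\kappa_d^2=\inf_{y>0}\sum_{r=1}^dy^{r-2}/r!$.

**Theorem 5.** *In the spherical model with $\alpha\le1/2$ and $d\geq3$, the test $\phi^{(d)}$ has asymptotic size $\alpha$ and*
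$$\liminf\inf_{M\in\mathcal C(\rho)}E_M\phi^{(d)}\ge\Phi\big(\kappa_d\rho/\sqrt q-z_\alpha-\sqrt{N_d}\big).$$
*Moreover $\kappa_d\uparrow\kappa$. For normal data, no test of asymptotic level $\alpha$ has limiting worst-case power over $\mathcal C(\rho)$ above $\Phi(\kappa\rho/\sqrt q-z_\alpha)$.*

## 3 Efficiency study

Since $\|\Theta\|^2$ is proportional to the sample size, a ratio of required values of $\rho$ is a ratio of sample sizes. Fix a target worst-case power, and let $\alpha\to0$ after $n,p\to\infty$. By (2.5), a regular random integration test needs $\rho\ge\sqrt{2qA_2}\{z_\alpha+O(1)\}$. By Theorem 4, $\rho=\{z_\alpha+O(1)\}/\kappa_\Sigma$ suffices for the new test. The limiting ratio is therefore at least $\mathcal E\sqrt q$, where $\mathcal E=\kappa_\Sigma\sqrt{2A_2}$.

In the spherical model $\mathcal E=\sqrt2\kappa=1.757\ldots$, and Theorem 3(c) shows that no test gains more over the benchmark (2.5). For concordant alternatives, Theorem 5 gives the sharp factor $\sqrt2\kappa$ for every $q$. Thus $\sqrt q$ is the value of the rank restriction, and $1.757\ldots$ is the value of the signs.

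For $\Sigma=(\varrho^{|j-l|})$ with $0\le\varrho<1$, we have $A_r=(1+\varrho^r)/(1-\varrho^r)$. Hence $A_1\le2A_2$ and $A_r\le A_2$ for $r\ge2$. This gives $\omega^2\le A_2(e^{y_*}-1+y_*)$, so $\mathcal E\ge1.48$ for all such $\varrho$.

Table 1 includes the correlations used by Cao, Qiu and Park. Its entries come from Theorem 4, not from simulation, and are rounded down.

**Table 1.** Efficiency $\mathcal E$, and guaranteed limiting power of the new test for $q=1$ and $\alpha=0.05$.

| $\varrho$ | $\mathcal E$ | Power when the bound (2.5) is 0.50 | Power when it is 0.80 |
|---|---|---|---|
| 0 | 1.75 | 0.82 | 0.99 |
| 0.4 | 1.58 | 0.74 | 0.97 |
| 0.5 | 1.56 | 0.73 | 0.97 |
| any in $[0,1)$ | ≥ 1.48 | 0.68 | 0.95 |

## 4 Concluding remarks

Under (A4), changing the weight function cannot raise the power that random integration guarantees against one-signed alternatives. Replacing the square by an exponential does raise it. In the spherical model the resulting test is exactly minimax.

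The results have three limitations. For correlated coordinates we prove a power guarantee, but not optimality. Assumption (A3) excludes strong common factors. Finally, the summands in (2.4) are skewed, so the calibration may need a large $p$, and we have not studied its finite-sample accuracy.

## Appendix A Technical details

### Preliminary bounds

The letter $C$ denotes constants not depending on $n$ or $p$. The variable $|Y_{k1}-Y_{k2}|^2/(2p)$ has mean $\operatorname{tr}\Sigma_k/p$ and variance $O(1/p)$. Hence $\widehat G=D_nG_0$ with $D_n\to I$ in probability. Since $D_n$ is independent of the blocks, it suffices to treat an arbitrary deterministic sequence $D_n\to I$. Then $EV_{bj}=D_n\theta_j/m$. Put
$$U_{bj}=V_{bj}-EV_{bj},\qquad P_{bj}(w)=\prod_{c\le b}(1+w^TU_{cj}),\qquad S^0(w)=p^{-1/2}\sum_j\{P_{mj}(w)-1\}.$$
Under $H_0$, $S=S^0$.

Let $H=\sum_k|\Gamma_k||\Gamma_k|^T$, with entrywise absolute values. This symmetric matrix has bounded row sums. Uniformly in $j,l$,
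$$m\operatorname{Cov}(U_{bj},U_{bl})=R_{jl}+o(H_{jl}),\qquad R_{jl}=O(H_{jl}).$$
For bounded $w$, the variable $w^TU_{bj}$ involves at most $n/m$ observations. The coefficient of the $t$th component of $Z_{ki}$ in it is $O(n^{-1/2}|(\Gamma_k)_{jt}|)$. Thus, for $r=2,3,4$ and any two positions $a\ne c$,
$$|\operatorname{cum}(w_1^TU_{bj_1},\dots,w_r^TU_{bj_r})|\le CH_{j_aj_c}/m.\tag{A.1}$$

Products over different subsets $B\subset\{1,\dots,m\}$ are orthogonal. So, for bounded $w\in\mathbb C^q$ and deterministic coefficients with $|c_{jB}|\le c_j$,
$$E\Big|\sum_j\sum_{B\ne\emptyset}c_{jB}\prod_{b\in B}w^TU_{bj}\Big|^2\le\sum_{j,l}c_jc_l\{(1+CH_{jl}/m)^m-1\}\le C\sum_jc_j^2.\tag{A.2}$$
By Cauchy's estimates, a polynomial and each of its derivatives are bounded on a ball by a constant times its $L^2$ norm on the complex ball of twice the radius. Therefore, if the $c_{jB}$ are polynomials in $w$ bounded by $c_j$ on the larger ball, (A.2) also holds for suprema and derivatives on the smaller ball. All these statements hold with $V'_{bj}$ in place of $U_{bj}$.

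### Proof of Theorem 1

(a) The form $\langle W,W'\rangle_*=2\sum\lambda_{kk'}\operatorname{tr}(W\Sigma_kW'\Sigma_{k'})$ is an inner product on symmetric matrices. Its norm is $\sigma_W$, and $\langle W,I\rangle_*=2\operatorname{tr}(W\Xi)$. If $\Xi=\sum_is_is_i^T$ with $s_i\ge0$, then
$$\min_{s\ge0,|s|=1}s^TWs\le\frac{\operatorname{tr}(W\Xi)}{\operatorname{tr}\Xi}=\frac{\langle W,I\rangle_*}{\sigma_I^2}\le\frac{\sigma_W}{\sigma_I}.$$
The last inequality is strict unless $W$ is a multiple of $I$.

Conversely, the completely positive matrices form a closed convex cone (Berman and Shaked-Monderer, 2003). If $\Xi$ lies outside it, separation gives a symmetric $W_1$ with $\operatorname{tr}(W_1\Xi)<0$ and $s^TW_1s\ge0$ for all $s\ge0$. For small $\epsilon>0$, the matrix $W=I+\epsilon W_1$ is positive definite and $\sigma_W<\sigma_I$. Hence $e(W)>e(I)$.

(b) Write $G=PG_0$, $Q=P^TP$ and $b^2=\operatorname{tr}(W\Sigma W\Sigma)$. Let $\lambda$ be the least eigenvalue of $Q$, with unit eigenvector $v_0$. By (2.1),
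$$\sigma_W^2\ge2b^2\operatorname{tr}Q^2\ge2qb^2\lambda^2.$$
When $\Theta=v_0s^T$, the statistic $T_n$ is the sum of its null version, the constant $\lambda s^TWs$, and a centred term of variance $4\lambda^2s^TW\Sigma Ws$.

Let $t_j=\Sigma e_j/|\Sigma e_j|\ge0$, where $e_j$ is the $j$th coordinate vector. Put $x_j=t_j^TWt_j/b$ and $y_j=t_j^TW\Sigma Wt_j/b^2$. With weights $|\Sigma e_j|^2/\operatorname{tr}\Sigma^2$, their averages are
$$\frac{\operatorname{tr}(W\Sigma^2)}{b\operatorname{tr}\Sigma^2}\le(\operatorname{tr}\Sigma^2)^{-1/2},\qquad\frac{\operatorname{tr}(\Sigma W\Sigma W\Sigma)}{b^2\operatorname{tr}\Sigma^2}\le\frac{\|\Sigma\|_{\rm op}}{\operatorname{tr}\Sigma^2}\le\frac Cp.$$
So some $j$ has $x_j+p^{1/4}y_j\le(\operatorname{tr}\Sigma^2)^{-1/2}+Cp^{-3/4}$. Take $s=(\rho\sqrt p)^{1/2}t_j$. After division by $\sigma_W$, the constant is at most $\rho/\sqrt{2qA_2}+o(1)$, and the centred term has variance $O(p^{-1/4})$. This proves (2.5). ∎

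### Proof of Lemma 2.1

We have $S^0=\sum_b\Delta_b$, with martingale differences $\Delta_b(w)=p^{-1/2}\sum_jw^TU_{bj}P_{b-1,j}(w)$. Fix real $w,w'$, and let $r_{jl}=m\operatorname{Cov}(w^TU_{bj},w'^TU_{bl})$. The conditional covariance of $\Delta_b(w)$ and $\Delta_b(w')$ is $Q_b/m$, where
$$Q_b=p^{-1}\sum_{j,l}r_{jl}P_{b-1,j}(w)P_{b-1,l}(w').$$
Summing a geometric series gives
$$m^{-1}\sum_bEQ_b=p^{-1}\sum_{j,l}\{(1+r_{jl}/m)^m-1\}\to\mathcal K(w,w').$$

To bound the variance, put $J_{jl}=(1+w^TU_{1j})(1+w'^TU_{1l})$. Expand $\operatorname{Cov}(J_{jl},J_{j'l'})$ in cumulants. Each term contains a cumulant joining the two pairs of indices, so (A.1) gives
$$|\operatorname{Cov}(J_{jl},J_{j'l'})|\le C(H_{jj'}+H_{jl'}+H_{lj'}+H_{ll'})/m.$$
Both $E(J_{jl}J_{j'l'})$ and $EJ_{jl}\,EJ_{j'l'}$ are $1+O(1/m)$. Their $(b-1)$th powers therefore differ by at most $Cm$ times this bound. Hence, uniformly in $b$,
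$$\operatorname{Var}Q_b\le Cp^{-2}\sum_{j,l,j',l'}H_{jl}H_{j'l'}(H_{jj'}+H_{jl'}+H_{lj'}+H_{ll'})\le C/p.$$

Given the past, $\Delta_b(w)$ is a linear combination of independent variables with bounded kurtosis. Taking $w'=w$, we get $E\Delta_b(w)^4\le CEQ_b^2/m^2\le C/m^2$. Thus the conditional covariances converge and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde, 1980) gives Gaussian finite-dimensional limits for $S^0$ on $\mathbb R^q$, with covariance $\mathcal K$. Tightness follows from the derivative form of (A.2).

The same calculations apply to $\Delta'_b$, which does not involve $M$. With the fourth-moment bound, they give $\sum_b\Delta_b'(w)\Delta_b'(w')\to\mathcal K(w,w')$ in probability. This sum is the conditional covariance of the Gaussian process $S^*$. Also $E|S^*(w)|^2=E|\sum_b\Delta'_b(w)|^2\le C$ for bounded complex $w$, which gives tightness. So the conditional law of $S_u^*$ converges weakly, in probability, to that of $\xi_u$.

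Finally, the symmetry $v'\mapsto-v'$ and the identity $p^{-1}\sum_jR_{jj}=I$ give
$$\int\mathcal K(uv,uv')dv'=\lim\frac1p\sum_{j,l}\int\{\cosh(u^2v^TR_{jl}v')-1\}dv'\ge\liminf\frac{u^4}{2qp}\sum_j|R_{jj}v|^2\ge\frac{u^4}{2q}.$$
Regressing on $\int\xi_u\,dv$, we can therefore write $\xi_u=\zeta g+\xi'$. Here $\zeta\sim N(0,1)$ is independent of $\xi'$, and $g$ is deterministic with $\min g>0$. Given $\xi'$, the variable $F_h(\xi_u+f)$ is a continuous increasing function of $\zeta$ with slope at least $\min g$. This proves the assertion about distribution functions, and convergence of $\hat c$ follows. ∎

### Proof of Lemma 2.2

Take any sequence of alternatives. We may pass to subsequences. Write $D_n\Theta=v_ns^T$, where $v_n\in\mathbb S$, $v_n\to v_0$, $s\ge0$ and $|s|^2\ge(\rho-o(1))\sqrt p$. For $v\in\mathbb S$, set
$$a_j=us_jv^Tv_n/m,\qquad x_{bj}=uv^TU_{bj},\qquad\Pi_j=\prod_b(1+a_j+x_{bj}).$$
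Then $S_u(v)=p^{-1/2}\sum_j(\Pi_j-1)$.

We first show that large signals cannot make this sum very negative. If $|1+a_j|\ge1$, write $\Pi_j=(1+a_j)^m\widetilde P_j$, where $\widetilde P_j=\prod_b(1+\tilde x_{bj})$ and $\tilde x_{bj}=x_{bj}/(1+a_j)$. We have $E\widetilde P_j^2\le C$. Since $Ex_{bj}^4\le C/m^2$, the event $\max_b|\tilde x_{bj}|>1/2$ has probability at most $C/m$. Outside this event,
$$\log\widetilde P_j\ge\sum_b\tilde x_{bj}-\sum_b\tilde x_{bj}^2,$$
and the right side is bounded in $L^1$. Thus $E(\epsilon-\widetilde P_j)^+\le C\epsilon/\log(1/\epsilon)+Cm^{-1/2}$ for $0<\epsilon<1/2$. For deterministic $c_j\ge0$ supported on such indices, Markov's inequality gives
$$P\Big\{\sum_jc_j\widetilde P_j<\frac\epsilon2\sum_jc_j\Big\}\le\frac C{\log(1/\epsilon)}+\frac C{\epsilon\sqrt m}.\tag{A.3}$$

*Case 1: $p^{-1/2}\sum_j(s_j+s_j^3)\to\infty$.* Fix $v$ with $v^Tv_0>0$. For large $n$, $c_j=(1+a_j)^m-1$ is at least a fixed positive multiple of $s_j+s_j^3$. In the decomposition
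$$\sqrt p\,S_u(v)=\sum_j(\widetilde P_j-1)+\sum_jc_j\widetilde P_j,$$
the first sum is $O_P(\sqrt p)$ by (A.2). So (A.3) gives $S_u(v)\to\infty$ in probability. This holds on a set of measure $1/2$. By Fubini's theorem, $F_h(S_u)\to\infty$ in probability, and the power tends to one.

*Case 2: $\sum_j(s_j+s_j^3)\le C\sqrt p$.* Fix $t>1$ and let $J=\{j:s_j>t\}$. Then $|J|\le C\sqrt p/t^3$ and $\sum_Js_j^2\le C\sqrt p/t$. For $j\notin J$, expand
$$\Pi_j-1=\{(1+a_j)^m-1\}+\{P_{mj}(uv)-1\}+\sum_{B\ne\emptyset}\{(1+a_j)^{m-|B|}-1\}\prod_{b\in B}x_{bj}.$$
The coefficients in the last sum are at most $C_ts_j$ in modulus, also when $uv$ is replaced by a bounded complex $w$. Moreover $|(1+a_j)^m-e^{ma_j}|\le C_ts_j^2/m$. Since $\sum s_j^2=O(\sqrt p)$ and $|J|=o(p)$, (A.2) yields, uniformly on $\mathbb S$,
$$S_u=S_u^0+f_n+S^J+o_P(1),\tag{A.4}$$
where
$$f_n(v)=p^{-1/2}\sum_{j\notin J}(e^{us_jv^Tv_n}-1),\qquad S^J(v)=p^{-1/2}\sum_{j\in J}(\Pi_j-1).$$
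Adding one term with $s_i=1$ and weight $C/t+o(1)$ turns $f_n$ into some $\tilde f_n\in\mathcal F_u(\rho)$, with $\|f_n-\tilde f_n\|_\infty\le C/t+o(1)$.

Since $m$ is even, (A.3) shows that the sum of $\Pi_j$ over $j\in J$ with $|1+a_j|\ge1$ is nonnegative with probability $1-o(1)$. The other $j\in J$ have $E\Pi_j^2\le C$. Therefore
$$\sup_vP\{S^J(v)<-1/t\}\le Ct|J|/\sqrt p+o(1)\le C/t^2+o(1).\tag{A.5}$$

For $h=\infty$, evaluate (A.4) at $v_n$ and use $\tilde f_n(v_n)\ge\kappa^2u^2\rho$. The claim follows from Lemma 2.1 and (A.5) on letting $t\to\infty$.

For $h<\infty$, let $\nu_n$ be the deterministic probability measure proportional to $e^{hf_n}dv$, and let $E_n=\{v:S^J(v)<-1/t\}$. By (A.5), $E\nu_n(E_n)\le C/t^2+o(1)$. The share of $E_n$ in $\int e^{h(S_u^0+f_n)}dv$ is at most $e^{2h\|S^0_u\|_\infty}\nu_n(E_n)$, and $\|S^0_u\|_\infty=O_P(1)$ does not involve $t$. Given $\delta>0$, we can thus choose $t$ so that, for large $n$,
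$$P\{F_h(S_u)\ge F_h(S_u^0+\tilde f_n)-\delta\}\ge1-\delta.$$
By Lemma 2.1 and the Lipschitz property of $F_h$, the power is at least $P\{F_h(\xi_u+\tilde f_n)>c_{u,h}\}-C\delta-o(1)$. Let $\delta\to0$. ∎

### Proof of Lemma 2.3

Let $\mathcal H=\bigoplus_{r\ge1}(\mathbb R^q)^{\otimes r}$ and $\varphi(w)=(w^{\otimes r}/\sqrt{r!})_{r\ge1}$, so that $\langle\varphi(w),\varphi(w')\rangle=e^{w^Tw'}-1$. Let $X$ be an isonormal Gaussian process on $\mathcal H$ under $P_0$. The measure $P_\eta$ with density $e^{X(\eta)-|\eta|^2/2}$ shifts $X$ by $\langle\eta,\cdot\rangle$. We realize $\xi_s(v)$ as $X(\varphi(sv))$, and set
$$\eta(s,v)=\frac\rho{s^2}\varphi(sv),\qquad\Lambda_s(v)=\frac{dP_{\eta(s,v)}}{dP_0},\qquad L_s=\int\Lambda_s(v)dv.$$
The likelihood ratio $L_s$ is an increasing function of $F_{\rho/s^2}(\xi_s)$. Let $\psi_s=1\{L_s>t_s\}$ be its level-$\alpha$ Neyman–Pearson test, and put $\Psi_s(\eta)=E_\eta\psi_s$. By rotation invariance, $b(s,t)=\Psi_s(\eta(t,v_0))$ does not depend on $v_0$, so it equals $E_0\psi_sL_t$. Hence
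$$b(s,t)\le b(t,t)=\beta(t).\tag{A.6}$$

*Step 1: a minimizer exists.* The map $s\mapsto L_s$ is continuous in $L^2$, so $\beta$ is continuous. Also $\beta<1$, because $L_s>0$. The components of $\eta(s,v)$ of degrees one and three have norms $\rho/s$ and $\rho s/\sqrt6$. Chi-square tests on these finite-dimensional components show that $\beta(s)\to1$ as $s\to0$ or $s\to\infty$. So a minimizer $u$ exists. Put $\eta_0=\eta(u,v_0)$.

*Step 2: stationarity.* By Lemma 2.1, $L_s$ has a continuous, strictly increasing distribution function on $(0,\infty)$. Therefore $t_s$ is continuous in $s$, and $\psi_s$ is continuous in probability. The formula
$$\langle\nabla\Psi_s(\eta),\zeta\rangle=E_0\big[\psi_s\{X(\zeta)-\langle\eta,\zeta\rangle\}e^{X(\eta)-|\eta|^2/2}\big]\tag{A.7}$$
shows that $\partial_tb(s,t)$ is jointly continuous. By (A.6), $b(s,s)\ge\beta(u)\ge b(s,u)$ for every $s$. Apply the mean value theorem and let $s\to u$ from each side. This gives $\partial_tb(u,u)=0$.

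*Step 3: positivity.* We claim that $\gamma_r=\langle\nabla\Psi_u(\eta_0),v_0^{\otimes r}\rangle\ge0$ for all $r\geq1$. The argument is a form of the Nishimori identity (Nishimori, 2001). Replace $\psi_u$ by $\chi(L_u)$, where $\chi$ is smooth and nondecreasing and $\chi'$ has compact support. A shift by $\epsilon v_0^{\otimes r}$ multiplies $\Lambda_u(v)$ by $\exp\{\epsilon k_r(v^Tv_0)^r\}$, where $k_r=\rho u^{r-2}/\sqrt{r!}$. The directional derivative at $\eta_0$ is thus
$$k_rE_0\Big[\chi'(L_u)\Lambda_u(v_0)\int\Lambda_u(v)(v^Tv_0)^rdv\Big].$$
By invariance, this equals its average over $v_0$, which is
$$k_rE_0\Big[\chi'(L_u)\Big|\int\Lambda_u(v)v^{\otimes r}dv\Big|^2\Big]\ge0.$$
Let $\chi$ tend boundedly to the indicator of $(t_u,\infty)$. By (A.7), the derivatives converge to $\gamma_r$, proving the claim.

*Step 4: global minimality.* The function
$$g(t)=\langle\nabla\Psi_u(\eta_0),\eta(t,v_0)\rangle=\rho\sum_{r\ge1}\gamma_r\,t^{r-2}/\sqrt{r!}$$
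is nonnegative and convex on $(0,\infty)$ by Step 3. By Step 2, $g'(u)=0$. Thus $g(t)\ge g(u)\geq0$ for all $t>0$.

Any $f\in\mathcal F_u(\rho)$ is the shift of $\xi_u$ produced by $\eta=\sum_i\pi_i\varphi(s_iv_0)$, and
$$\langle\nabla\Psi_u(\eta_0),\eta-\eta_0\rangle=\sum_i\frac{\pi_is_i^2}\rho g(s_i)-g(u)\ge0.$$
The acceptance region $\{F_h\le c_{u,h}\}$ is convex. The Gaussian measure of a translated convex set is a log-concave function of the translation (Borell, 1974). So $\log(1-\Psi_u)$ is concave and lies below its tangent at $\eta_0$. The last display now gives $\Psi_u(\eta)\ge\Psi_u(\eta_0)=\beta^*$. ∎

### Proof of Theorem 3

Part (a) follows from Lemmas 2.2 and 2.3.

(b) Given $\Theta$, take $M=\operatorname{diag}(\sigma_k^2/n_k)G_0^T\Theta$, so that $G_0M=\Theta$. The likelihood ratio against $M=0$ is $\prod_j\exp(\theta_j^Tx_j-|\theta_j|^2/2)$. Here the $x_j$ are the columns of $G_0(\bar Y_1,\dots,\bar Y_K)^T$, which are independent $N(0,I_q)$ under the null.

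Take $u$ and $h$ from Lemma 2.3, and draw $v$ uniformly on $\mathbb S$. Independently for each $j$, let $\theta_j=uv$ with probability $h_p/\sqrt p$ and $\theta_j=0$ otherwise, where $h_p=h(1+p^{-1/8})$. By Chebyshev's inequality, this prior gives $\mathcal A(\rho)$ mass tending to one. Its likelihood ratio is
$$L^{(p)}=\int\prod_j\{1+h_pp^{-1/2}y_j(v)\}dv,\qquad y_j(v)=e^{uv^Tx_j-u^2/2}-1.$$
The processes $y_j$ are i.i.d. and centred, with covariance $e^{u^2v^Tv'}-1$. Their supremum and Lipschitz norms have all moments. Expand the logarithm to second order, and apply the central limit theorem and the law of large numbers in $C(\mathbb S)$. This gives
$$L^{(p)}\Rightarrow\int\exp\{h\xi_u(v)-h^2(e^{u^2}-1)/2\}dv=L_u.$$
Both variables have mean one, so $E_0(L^{(p)}-t_u)^+\to E_0(L_u-t_u)^+$. Consequently
$$E_0\phi L^{(p)}\le t_uE_0\phi+E_0(L^{(p)}-t_u)^+\le t_u\alpha+E_0(L_u-t_u)^++o(1)=\beta^*+o(1).$$
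The worst-case power is at most the left side plus $o(1)$.

(c) We have $|\eta(\sqrt{y_*},v_0)|=\kappa\rho$. The Neyman–Pearson bound for known $v_0$ gives $\beta^*\le\beta(\sqrt{y_*})\le\Phi(\kappa\rho-z_\alpha)$.

For the other inequality, let $\iota=q^{-1/2}\sum_ie_i\otimes e_i\in\mathcal H$. The test $1\{X(\iota)>z_\alpha\}$ has power $\Phi(\rho/\sqrt{2q}-z_\alpha)$ at every $\eta(u,v)$. It differs from $\psi_u$ with positive probability, since $L_u\to\infty$ when the degree-one component of $X$ grows and the other components are fixed. The most powerful test is almost surely unique, so the inequality is strict. ∎

### Proof of Theorem 4

Each $\xi_u(v)$ has variance $\omega^2$. By Lemma 2.2, the limiting worst-case power is at least $\Phi(\kappa_\Sigma\rho-c_{u,\infty}/\omega)$. Since $A_r$ is nonincreasing in $r$,
$$\frac{\sum_rrA_ry_*^r/r!}{\sum_rA_ry_*^r/r!}\le\frac{y_*e^{y_*}}{e^{y_*}-1}=2.$$
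Together with $1-t^r\le r(1-t)$ for $|t|\le1$, this gives $E\{\xi_u(v)-\xi_u(v')\}^2\le2\omega^2|v-v'|^2$. The Sudakov–Fernique comparison with $\sqrt2\,\omega\,v^TZ$, where $Z\sim N(0,I_q)$, yields $E\max\xi_u\le\omega\sqrt{2q}$.

By Gaussian isoperimetry, $\max\xi_u$ exceeds its median by more than $\omega z$ with probability at most $1-\Phi(z)$, for $z\ge0$ (Ledoux and Talagrand, 1991). The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Hence $c_{u,\infty}\le\omega(z_\alpha+\sqrt{2q})$. For $q=1$ the sphere has two points, and the union bound gives $c_{u,\infty}\le\omega z_{\alpha/2}$. ∎

### Proof of Theorem 5

Let $T=(\sqrt{\nu!}\,S_{[\nu]})_{1\le|\nu|\le d}$, and define $T^0$ in the same way from $S^0$. By the derivative form of (A.2), finite differences at real points approximate the coefficients of $S^0$ in $L^2$, uniformly in $n$. Since $e^{w^Tw'}-1=\sum_{\nu\ne0}w^\nu w'^\nu/\nu!$, the proof of Lemma 2.1 gives $T^0\Rightarrow N(0,I_{N_d})$. This proves the size statement.

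Under an alternative, $ES(w)=p^{-1/2}\sum_j\{(1+w^TD_n\theta_j/m)^m-1\}$. For each $r\leq d$ we have $D_n^{\otimes r}\to I$ and $r!\binom mr/m^r\to1$. Therefore
$$|ET|^2=\frac{1+o(1)}p\sum_{j,l}\sum_{r=1}^d\frac{(\theta_j^T\theta_l)^r}{r!}.$$
All the inner products are nonnegative, and $\sum_{j,l}(\theta_j^T\theta_l)^2=\|\Theta\Theta^T\|^2\ge\|\Theta\|^4/q$. It follows that
$$|ET|^2\ge(1-o(1))\max\Big\{\frac{\kappa_d^2\|\Theta\|^4}{qp},\ \frac{\sum_j|\theta_j|^{2d}}{d!\,p}\Big\}.\tag{A.8}$$

Now expand the products as in Case 2 of Lemma 2.2. In the coefficient $(1+w^TD_n\theta_j/m)^{m-|B|}-1$ with $B\ne\emptyset$, only degrees $1,\dots,d-1$ affect $T$. Thus (A.2) gives, for each $\epsilon>0$,
$$E|T-T^0-ET|^2\le\frac Cp\sum_j(|\theta_j|^2+|\theta_j|^{2d-2})\le\frac{C_\epsilon\|\Theta\|^2}p+\frac\epsilon p\sum_j|\theta_j|^{2d}.$$
By (A.8) and $\|\Theta\|\to\infty$, the left side is $o(|ET|^2)$.

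Projecting on the direction of $ET$ gives $|T|\ge(1-o_P(1))|ET|+\zeta_n$, with $\zeta_n\Rightarrow N(0,1)$. By the two Gaussian facts used at the end of the preceding proof, the critical value for $|T|$ is at most $\sqrt{N_d}+z_\alpha$. With (A.8), this gives the power bound. For $d\ge3$, the minimizers defining $\kappa_d$ stay in a compact subset of $(0,\infty)$. Uniform convergence there gives $\kappa_d\uparrow\kappa$.

For the last assertion, use the proof of Theorem 3(b) with $u^2=y_*$, $h=\rho/u^2$ and a different prior. Let the $\theta_j$ be independent, equal to each of $ue_1,\dots,ue_q$ with probability $h_p/(q\sqrt p)$, and zero otherwise. This prior gives $\mathcal C(\rho)$ mass tending to one. Its likelihood ratio is
$$\prod_j\Big\{1+\frac{h_p}{q\sqrt p}\sum_{i=1}^qy_j(e_i)\Big\}\Rightarrow e^{\tau\zeta-\tau^2/2},\qquad\zeta\sim N(0,1),\quad\tau^2=\frac{h^2(e^{y_*}-1)}q=\frac{\kappa^2\rho^2}q.$$
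The same Neyman–Pearson argument bounds the limiting power by $\Phi(\tau-z_\alpha)$. ∎
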